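# Looped Transformers with Layer Normalization Provably Learn Repeated Squaring

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained looped transformer is usually understood as running one step of a classical iteration per loop. Wu, Zhang and Cao (2026) proved such a result for principal component prediction: gradient descent turns an $L$-loop linear transformer with layer normalization (LN) into $L$ steps of the power method. We show that the same model, trained on the same loss by gradient descent on all its weights, can learn an exponentially faster algorithm. From a different initialization, which also computes the identity map, it learns a form of repeated squaring and carries out $2^L-2$ power iterations in $L$ loops, to any prescribed accuracy. On gapped inputs, error $\varepsilon$ then takes $O(\log\log(1/\varepsilon))$ loops instead of $\Theta(\log(1/\varepsilon))$. We prove that this is optimal over all real weights. Finally, we analyze training from small random initialization. With the original embedding it leads to the power method. When the query and the data share their coordinates, training on long Gaussian contexts leads to an algorithm whose depth is logarithmic, rather than linear, in the inverse eigengap.

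## 1 Introduction

Transformers can execute numerical algorithms in their forward pass, and a central question is which algorithms they acquire in training. Most training guarantees give the same kind of answer: each layer or loop learns one step of a first-order method (Ahn et al., 2023; Gatmiry et al., 2024; Zhang and Cao, 2026). Constructions and experiments suggest that attention can do much better, because it can transform the data while it updates the answer (von Oswald et al., 2023; Fu et al., 2024).

Wu, Zhang and Cao (2026) brought LN into this theory. They trained a looped linear transformer to predict a leading principal component and proved that it converges to the power method. They call this an *algorithmic implicit bias*. Their analysis starts from one structured initialization, and the data tokens never change along the resulting trajectory. This leaves three questions. Is the power method the best that the architecture can do? Can gradient descent find something better? What does it find from a random start?

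**Contributions.** We address each of these questions.

- We keep the architecture, loss and data of Wu et al. (2026), and change only the initialization and learning rate. Gradient descent then learns to perform $2^L-2$ power iterations in $L$ loops (Theorem 4.1). It matches the loss of this much longer power method after a number of steps that is polynomial in $2^L$, $d$, $n$ and the inverse accuracy, with a bound independent of the data distribution.
- We determine the best worst-case error of the architecture on gapped inputs. It is $\exp(-2^{\Theta(L)})$, and the trained model attains it (Theorem 4.2). The lower bound allows unbounded real weights and accounts for the square roots and divisions in LN.
- We analyze small Gaussian initialization (Theorem 4.5). The original embedding leads to the power method. A simpler embedding, trained on long Gaussian contexts, leads to an algorithm that needs $O(\log(1/\gamma))$ loops at eigengap $\gamma$, where the power method needs $\Omega(1/\gamma)$ (Theorem 4.6).

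**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector or parameter tuple and for the spectral norm of a matrix. We set $\mathrm{nrm}(z)=z/\|z\|$. The distance and angle between a vector $y$ and a subspace $\mathcal V$ are $\mathrm{Dist}(y,\mathcal V)$ and $\angle(y,\mathcal V)\in[0,\pi/2]$. The $d\times d$ blocks of a $2d\times2d$ matrix $M$ are $M_{11},M_{12},M_{21},M_{22}$. Throughout, $d\ge3$.

## 2 Related Works

**Expressive power of transformers.** It is known that attention can multiply the degree or range of a computation at every layer. This idea appears in the GD++ algorithm of von Oswald et al. (2023), in the Newton-type constructions of Fu et al. (2024) and Giannou et al. (2024), and in the logarithmic-depth constructions of Sanford et al. (2024). He et al. (2025) construct transformers for principal component analysis. Geshkovski et al. (2023) and Li and Altafini (2026) study how tokens cluster and align under fixed weights. Lower bounds of order $\log\log(1/\varepsilon)$ are classical for approximating roots by arithmetic operations (Renegar, 1987; Bshouty, 1989). Our lower bound must also handle exact square roots.

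**Optimization of transformers.** Gatmiry et al. (2024) and Huang et al. (2025) prove that looping and chain of thought can be trained to implement multi-step gradient descent. Maulen-Soto and Boyer (2026) train a rank-one attention layer to recover a principal component. For discrete tasks, Wang et al. (2025) prove that a logarithmic-depth composition algorithm is learned from easy-to-hard data. Ye et al. (2025) analyze when training favors matrix powering for graph connectivity, in a disentangled model with nonnegative weights. Ma and Sojoudi (2026) study training and depth in graph search. Our setting has tied, unconstrained weights, LN in every loop, and supervision of the final output only.

The closest work is Wu et al. (2026). We use their model, their symmetry argument, and their way of differentiating the loss of a spectral filter. The role of initialization scale in implicit bias goes back to Chizat et al. (2019) and Woodworth et al. (2020). Escape from a small initialization along the leading Hessian direction is used by Li et al. (2021) for matrix factorization.

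## 3 Preliminaries

### 3.1 Principal Component Prediction

**Definition 3.1.** An *input* is a pair $(X,a)$, where $X\in\mathbb R^{d\times n}$ has unit columns and $a\in\mathbb R^d$ is a unit vector. Let $S=XX^\top$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $v_1,\dots,v_d$. Let $\mathcal V(X)$ be the eigenspace of $\lambda_1$, let $r$ be its dimension, and let $\Pi$ be the orthogonal projection onto it. The $k$-step power method returns $\mathrm{Pow}_k=\mathrm{nrm}(S^ka)$.

Since the columns are unit vectors, $1\le\lambda_1\le n$.

**Assumption 3.2.** In training, $a$ is uniform on the sphere and independent of $X$. For every orthogonal $O$, the matrices $OX$ and $X$ have the same law. Almost surely, $\lambda_1>\lambda_d>0$.

Every distribution allowed by Wu et al. (2026) satisfies this assumption.

### 3.2 Transformer Architecture

**Self-attention layer.** With parameters $\theta=(V,W)$, one layer is
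$$\mathrm{TF}(E;\theta)=\mathrm{LN}\big(E+VEE^\top WE\big),$$
where LN applies $\mathrm{nrm}$ to each column. The looped model applies this layer $L$ times.

**Embeddings.** Unless stated otherwise we use the *block embedding* of Wu et al. (2026),
$$E=\begin{pmatrix}X&0\\0&a\end{pmatrix},\qquad V,W\in\mathbb R^{2d\times2d}.$$
The prediction $y_L$ is the lower half of the last column after $L$ loops. Sections 4.3 and 4.4 also use the *plain embedding* $E=(X\ \ a)$, with $V,W\in\mathbb R^{d\times d}$. There $y_L$ is the whole last column.

**Training.** All entries of $V$ and $W$ are trained by
$$\theta^{(t+1)}=\theta^{(t)}-\eta\nabla\mathcal L_L(\theta^{(t)}),\qquad \mathcal L_L(\theta)=\mathbb E\,\mathrm{Dist}^2\big(y_L,\mathcal V(X)\big).$$
We write $\mathcal L_k^{\mathrm{pow}}=\mathbb E\,\mathrm{Dist}^2(\mathrm{Pow}_k,\mathcal V(X))$. Wu et al. (2026) start from $V_{21}=I$ with all other blocks zero, and prove that $y_L\to\mathrm{Pow}_L$.

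## 4 Main Result

We first show that training can produce repeated squaring and that its depth is optimal. We then turn to random initialization and out-of-distribution (OOD) performance.

### 4.1 Looped Transformer Learns Repeated Squaring

Consider the initialization
$$V^{(0)}=\begin{pmatrix}0&0\\ \alpha I&0\end{pmatrix},\qquad W^{(0)}=\begin{pmatrix}0&0\\0&I\end{pmatrix}.\tag{1}$$
Its attention term vanishes, so the untrained model returns $a$. Put $N=2^L-2$ and define the polynomials
$$f_0=0,\qquad f_{\ell+1}(x)=x+f_\ell(x)+f_\ell(x)^2,\qquad P=\prod_{\ell=1}^{L-1}(1+f_\ell).\tag{2}$$
The degree of $f_\ell$ doubles at each step, and $P$ has degree $m=N/2$.

**Theorem 4.1.** Let $L\ge2$ and $\eta_0>0$, and let Assumption 3.2 hold. There are constants $c,\Upsilon,\alpha_0>0$ with the following property. For every $\alpha\ge\alpha_0$, gradient descent from (1) with $\eta=\eta_0\alpha^{-4}$ satisfies the statements below at every step $1\le t\le\alpha^c$.

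1. **Structure of the parameter matrices.** Every block of $V^{(t)}$ and $W^{(t)}$ is a multiple of $I$. Moreover $W_{11}^{(t)}=\alpha^{-2}\beta_tI$, where $\beta_t$ is positive and increasing, and $(1+\beta_t)^3\ge\eta_0\Upsilon t/d$.

2. **Learned algorithm.** On every input,
$$\big\|y_L-\mathrm{nrm}\big(P(\beta_tS^2)a\big)\big\|\le\frac1\alpha .$$
If $\Pi a\ne0$, then
$$\big\|y_L-\mathrm{Pow}_{N}\big\|\le\frac{2N}{\beta_t\|\Pi a\|}+\frac1\alpha .$$

3. **Convergence.**
$$\mathcal L_L(\theta^{(t)})\le\mathcal L_N^{\mathrm{pow}}+\Big(\frac{3N^4d^5n^2}{\eta_0t}\Big)^{1/6}+\frac1\alpha .$$

The proof is in Appendix A. At $t=\lfloor\alpha^c\rfloor$, all error terms vanish as $\alpha\to\infty$. Ten trained loops thus reproduce 1022 power iterations, where the initialization of Wu et al. (2026) gives ten. Part 2 holds for every input, so it is also an OOD guarantee.

The mechanism uses the lower halves of the data tokens, which stay empty in the power-method solution. Training teaches the model to write a polynomial of $S$, applied to $X$, into this space. Attention then multiplies the polynomial by itself in each loop. The stored values are small, so LN barely reweights the data tokens, while it still normalizes the query.

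### 4.2 Comparison with the Best Possible Weights

We next ask whether other weights could be much faster. Since $\mathrm{Dist}(y_L,\mathcal V(X))$ is also small when $y_L$ is merely short, we measure the angle. Let $\mathcal D$ be the set of inputs with $\lambda_2\le\lambda_1/2$ and $|\langle a,v_1\rangle|\ge1/2$, and define
$$\mathrm{Err}_L(\theta)=\sup_{(X,a)\in\mathcal D}\sin\angle\big(y_L,\mathcal V(X)\big).$$
An output that is zero or undefined counts as error $1$.

**Theorem 4.2.** Let $n\ge4$.

1. **Lower bound.** There is $C=C(d,n)$ such that $\mathrm{Err}_L(\theta)\ge\exp(-C^L)$ for all $L\ge1$ and all real weights $\theta$.

2. **Trained model.** In Theorem 4.1, suppose also that $\alpha\ge2^m$ and $125d/(\eta_0\Upsilon)\le t\le\alpha^c$. Then
$$\mathrm{Err}_L(\theta^{(t)})\le8\cdot2^{-2^{L-1}}.$$

The proof is in Appendix B. For fixed $d$ and $n$, the architecture needs $\Theta(\log\log(1/\varepsilon))$ loops to reach error $\varepsilon$, and gradient descent attains this order. The power method has error at least $|\langle a,v_2\rangle|(\lambda_2/\lambda_1)^L$, so it needs $\Theta(\log(1/\varepsilon))$ loops.

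The output is not a polynomial of the input, so counting degrees does not prove the lower bound. We use the fact that LN adds only square roots, while an eigenvalue can be a cubic irrationality. This is the obstruction behind the impossibility of trisecting an angle. We show that it persists as the weights diverge, and then make it quantitative.

### 4.3 Training from Random Initialization

We now remove all structure from the initialization. Let $\theta^{(0)}=\sigma\Xi$, where $\Xi$ has independent standard Gaussian entries.

**Definition 4.3.** Gradient descent from small random initialization *reaches* $\theta^\star$ if the following holds for every $\varepsilon>0$, every sufficiently small $\eta$, and almost every $\Xi$. For all sufficiently small $\sigma$, there is a step $T=O(\log(1/\sigma))$ at which $\theta^{(T)}$ is within $\varepsilon$ of $\theta^\star$ or $-\theta^\star$.

The weights $\theta$ and $-\theta$ define the same model. We consider two families of targets, indexed by $\rho>0$.

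- In the block embedding, $\theta^{\mathrm{blk}}_\rho$ has $V_{21}=W_{12}=\sqrt\rho\,I$ and all other blocks zero. Its output is $\mathrm{nrm}((I+\rho S)^La)$, which tends to $\mathrm{Pow}_L$ as $\rho\to\infty$.
- In the plain embedding, $\theta^{\mathrm{pl}}_\rho$ has $V=W=\sqrt{\rho/(n+1)}\,I$. Each loop updates every token by
$$z_j\leftarrow\mathrm{nrm}\big((I+\rho\widehat\Gamma)z_j\big),\qquad\widehat\Gamma=\frac1{n+1}\sum_{k=1}^{n+1}z_kz_k^\top.\tag{3}$$

At both targets, the output is continuous in the weights, uniformly over inputs.

**Assumption 4.4.** Given a random matrix $\Sigma$, the columns of $X$ are independent copies of $\mathrm{nrm}(g)$ with $g\sim\mathcal N(0,\Sigma)$. The law of $\Sigma$ is invariant under orthogonal conjugation. Almost surely, $\Sigma$ is positive definite and its largest eigenvalue is simple. The query $a$ is uniform and independent of $(\Sigma,X)$.

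We call the distribution *spiked* if the other $d-1$ eigenvalues of $\Sigma$ coincide almost surely. For $n\ge d$, Assumption 4.4 implies Assumption 3.2.

**Theorem 4.5.** There is $\rho_d>0$, depending only on $d$, such that the following hold for every $L\ge1$.

1. **Block embedding.** Under Assumption 3.2, gradient descent from small random initialization reaches $\theta_\rho^{\mathrm{blk}}$ for every $\rho>0$.

2. **Plain embedding.** Under Assumption 4.4, fix $0<\rho\le\rho_d$, or any $\rho>0$ if the distribution is spiked. For all sufficiently large $n$, gradient descent from small random initialization reaches $\theta_\rho^{\mathrm{pl}}$.

The proof is in Appendix C. Part 1 shows that the power method of Wu et al. (2026) is what small initialization first selects in their embedding. Part 2 gives a much faster algorithm, as we show next.

### 4.4 Out-of-distribution Performance of the Plain Model

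**Theorem 4.6.** Let $\Sigma$ be any positive definite matrix with eigenvalues $\mu_1>\mu_2\ge\dots\ge\mu_d$, leading eigenvector $v$, and gap $\gamma=1-\mu_2/\mu_1$. Let the columns of $X$ be independent normalized $\mathcal N(0,\Sigma)$ vectors. Fix a unit vector $a\not\perp v$, and put $\nu=d/(d+\rho)$. The output of $\theta^{\mathrm{pl}}_\rho$ satisfies
$$\mathbb E\sin\angle(y_L,\mathbb Rv)\le\min\Big\{\frac{2}{\gamma}(2-\nu)^{-L},\ (1-\gamma)^{(2^L-1)/2}+2^L\nu\Big\}\tan\angle(a,\mathbb Rv)+\frac{(1+3\rho)^L}{\sqrt n}.$$

The proof is in Appendix D. The first bound contracts at a rate that does not depend on the gap. For fixed $d$ and initial angle, the model with $\rho=\rho_d$ has error $\varepsilon$ after $O(\log(1/(\gamma\varepsilon)))$ loops, once $n$ is large. The second bound shows that convergence becomes doubly exponential as $\rho$ grows. On the same data, the limit of $\lambda_2/\lambda_1$ as $n\to\infty$ is at least $1-\gamma$ (Lemma E.2), so the power method needs $\Omega(1/\gamma)$ loops.

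## 5 Conclusions and Limitations

A looped transformer with LN can learn an eigenvector algorithm that is exponentially faster than the power method and has the optimal order of depth for its architecture. Which algorithm it learns depends on the initialization and on the embedding.

Our results concern linear attention and the population loss. Theorem 4.1 uses a structured, unbalanced initialization, under which only $W_{11}$ moves appreciably. Its proof needs $\alpha$ to be at least doubly exponential in $L$, and it covers $\alpha^c$ steps rather than the limit $t\to\infty$ at fixed $\alpha$. Theorem 4.5 needs neither structure nor large weights. It also describes a finite stopping time, however, and its thresholds on $\sigma$ and $n$ are not explicit. The constant in the lower bound depends on $d$ and $n$. Describing training beyond these horizons remains open.

## Appendix A. Proof of Theorem 4.1

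The proof has three steps.

1. We rescale the model so that it extends smoothly to $\alpha=\infty$, where it computes $P$.
2. We bound the loss of this limit model and its derivative.
3. We show that full gradient descent follows the resulting scalar dynamics.

By (2), $P$ is monic of degree $m$. It factors as $P=(1+x)\tilde P$, where $\tilde P$ has nonnegative coefficients and $\tilde P(0)=1$. For $x\ge0$ and $\ell\ge1$ we have $f_\ell\ge x$, hence $1+f_{\ell+1}\le(1+f_\ell)^2$. Therefore
$$x^m\le P(x)\le(1+x)^m\qquad(x\ge0).\tag{4}$$

### A.1 The Rescaled Model

Put $\tau=\alpha^{-2}$ and
$$T=\mathrm{diag}(\alpha^{-1}I,I),\qquad D_1=\mathrm{diag}(I,\tau I),\qquad D_2=\mathrm{diag}(\tau I,I).$$
Write $V=TAT^{-1}$ and $W=TBT$. Write the data columns of the current state as $\alpha^{-1}T^{-1}z_j$ and its last column as $Tq$. Initially $z_j=(x_j,0)$ and $q=(0,a)$. We have
$$K:=T^{-1}EE^\top T=D_1\sum_{j\le n}z_jz_j^\top+qq^\top D_2,\qquad VEE^\top W=TAKBT.$$
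One layer is therefore exactly the map
$$\begin{aligned}z_j'&=z_j+D_2AKBz_j,& z_j&\leftarrow z_j'\big/\sqrt{z_j'^\top D_1z_j'},\\ q'&=q+AKBD_2q,& q&\leftarrow q'\big/\sqrt{q'^\top D_2q'}.\end{aligned}\tag{5}$$
The output $Y(A,B,\tau)$ is the lower half of $q$ after $L$ layers. Let $F(A,B,\tau)$ be its population loss. Formula (5) also makes sense at and near $\tau=0$. Define
$$A^\circ=\begin{pmatrix}0&0\\I&0\end{pmatrix},\qquad B_\beta=\begin{pmatrix}\beta I&0\\0&I\end{pmatrix}.$$
The initialization (1) is $(A,B)=(A^\circ,B_0)$.

**Lemma A.1.** For $\beta\ge0$, we have $Y(A^\circ,B_\beta,0)=\mathrm{nrm}(P(\beta S^2)a)$. There is also $k=k(d,n,L)$ with the following property. On the ball of radius $(2+\beta)^{-k}$ around $(A^\circ,B_\beta,0)$, the functions $Y$ and $F$ are smooth, and their first two derivatives are bounded by $(2+\beta)^k$, uniformly over inputs.

*Proof.* Suppose that after $\ell$ layers $z_j=(x_j,G_\ell x_j)$ and $q=(0,h_\ell)$, where $G_\ell$ is a polynomial in $S$ with nonnegative coefficients and $\|h_\ell\|=1$. This holds with $G_0=0$. Then
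$$K=\begin{pmatrix}S&SG_\ell\\0&h_\ell h_\ell^\top\end{pmatrix},\qquad A^\circ KB_\beta=\begin{pmatrix}0&0\\ \beta S&SG_\ell\end{pmatrix}.$$
The data radicands in (5) equal $1$, and the query radicand is at least $1$. Thus
$$G_{\ell+1}=G_\ell+\beta S+SG_\ell^2,\qquad h_{\ell+1}=\mathrm{nrm}\big((I+SG_\ell)h_\ell\big).$$
By (2), $SG_\ell=f_\ell(\beta S^2)$. This proves the formula for $Y$.

Along this reference trajectory, all entries are bounded by a fixed power of $2+\beta$, and all radicands are at least $1$. View a layer as a map of the state and the parameters that leaves the parameters unchanged. It is a fixed polynomial map followed by division by square roots of polynomials. Hence there is $\Lambda_1=(2+\beta)^{k_1}$ such that, within distance $1/\Lambda_1$ of each reference point, the radicands exceed $1/2$ and the first two derivatives of the layer are bounded by $\Lambda_1$.

A parameter perturbation of size $\Lambda_1^{-L-1}$ stays in these neighborhoods for all $L$ layers. The chain rule then bounds the first two derivatives of $Y$ by $L\Lambda_1^{2L}$. These bounds are uniform over inputs, so they pass to $F=\mathbb E\|(I-\Pi)Y\|^2$ after enlarging the exponent. ∎

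### A.2 The Scalar Loss

Let $R(\beta)=F(A^\circ,B_\beta,0)$ and $\Delta(\beta)=R(\beta)-\mathcal L_N^{\mathrm{pow}}$.

**Lemma A.2.** The derivative $R'$ is bounded on $[0,\infty)$. There is $\Upsilon>0$ such that, for all $\beta\ge0$,
$$0\le\Delta(\beta)\le\frac{Nd}{1+\beta},\qquad -R'(\beta)\ge\frac1{(1+\beta)^2}\max\Big\{\Upsilon,\ \frac{\Delta(\beta)^3}{4dNn^2}\Big\}.$$

*Proof.* Put $c_i=\langle a,v_i\rangle$, $b_i=\beta\lambda_i^2$ and $\gamma_i=1-\lambda_i^2/\lambda_1^2$. Define
$$p_i=\frac{c_i^2P(b_i)^2}{\sum_kc_k^2P(b_k)^2},\qquad\varphi_i=\partial_\beta\log P(\beta\lambda_i^2).$$
The sample loss is $\psi=\sum_{j>r}p_j$. Differentiation gives
$$-\psi'=2(1-\psi)\sum_{j>r}p_j(\varphi_1-\varphi_j).$$
Its modulus is at most $2n^2\sup_{x\ge0}P'(x)/P(x)<\infty$. So $R'=\mathbb E\psi'$, and $R'$ is bounded.

Since $\tilde P$ has nonnegative coefficients, $\log\tilde P(e^s)$ is convex in $s$. Hence $\partial_\beta\log\tilde P(\beta\lambda^2)$ is nondecreasing in $\lambda\ge0$. Keeping only the factor $1+x$ of $P$ and using $1\le\lambda_1\le n$, we get
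$$\varphi_1-\varphi_j\ge\frac{\lambda_1^2-\lambda_j^2}{(1+b_1)(1+b_j)}\ge\frac{\gamma_j}{n^2(1+\beta)^2}.$$
Also $1-\psi\ge p_1\ge c_1^2$. Therefore
$$-\psi'\ge\frac{2c_1^2}{n^2(1+\beta)^2}\sum_{j>r}p_j\gamma_j.\tag{6}$$

Let $s_j=(1-\gamma_j)^NP(b_1)^2/P(b_j)^2$. Since $P(x)/x^m$ is nonincreasing, $s_j\le1$. It follows that
$$p_j\ge c_j^2P(b_j)^2/P(b_1)^2\ge c_j^2(1-\gamma_j)^N.$$
Then (6) gives $-R'\ge\Upsilon/(1+\beta)^2$, with
$$\Upsilon=\frac2{n^2}\,\mathbb E\Big[c_1^2\sum_{j>r}c_j^2\gamma_j(1-\gamma_j)^N\Big]>0.$$

The sample loss of $\mathrm{Pow}_N$ is
$$\psi_\infty=\frac{\sum_{j>r}p_js_j}{1-\psi+\sum_{j>r}p_js_j}.$$
Since $s_j\le1$, this yields
$$0\le\psi-\psi_\infty\le\sum_{j>r}p_j(1-s_j).\tag{7}$$
We bound $1-s_j$ in two ways.

First, $s_j\ge(1-\gamma_j)^N\ge1-N\gamma_j$. By (6) and (7),
$$-R'\ge\frac{2\,\mathbb E[c_1^2(\psi-\psi_\infty)]}{Nn^2(1+\beta)^2}.$$
The density of $c_1$ is at most $\sqrt d/2$, and $\psi-\psi_\infty\le1$. So the expectation is at least $u^2(\Delta-u\sqrt d)$ for every $u\ge0$. Taking $u=\Delta/(2\sqrt d)$ gives $\Delta^3/(8d)$, which completes the bound on $-R'$.

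Second, (4) gives $s_j\ge(b_j/(1+b_j))^N\ge1-N/(1+b_j)$. Keep only the terms $1$ and $j$ in the denominator of $p_j$ and apply Lemma E.1. This gives
$$\mathbb E_a\,p_j\le\frac{P(b_j)}{P(b_1)}\le\frac{1+b_j}{1+b_1}.$$
Now (7) and $b_1\ge\beta$ give $\Delta\le Nd/(1+\beta)$. ∎

### A.3 Dynamics of Gradient Descent

**Symmetry.** Replace $(X,a)$ by $(OX,Oa)$ and conjugate every parameter block by the same orthogonal $O$. The sample loss does not change. So when all blocks are multiples of $I$, every block of the population gradient commutes with all $O$ and is itself a multiple of $I$. This is the symmetry argument of Wu et al. (2026). In particular, $B^{(t)}_{11}=\beta_tI$.

**Step sizes.** If a block of $(V,W)$ is $s$ times the corresponding block of $(A,B)$, then the rescaled block follows gradient descent on $F$ with step $\eta/s^2$. For $B_{11}$ we have $s=\alpha^{-2}$, so its step is $\eta_0$. For every other block $s\ge\alpha^{-1}$, so its step is at most $\eta_0\tau$.

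**Tracking.** Let $\kappa=\sup|R'|$, and set
$$c=\frac1{2k+3},\qquad\bar\beta=2\eta_0\kappa\alpha^c,\qquad\Lambda=(2+\bar\beta)^k,\qquad\varepsilon=\tau(1+\eta_0\Lambda\alpha^c).$$
Then $\Lambda\varepsilon(1+\bar\beta)^2=O(1/\alpha)$ and $\bar\beta\to\infty$ as $\alpha\to\infty$. For large $\alpha$ we therefore have
$$\Lambda\varepsilon\le\frac1\alpha,\qquad\sqrt d\,\Lambda\varepsilon\le\frac{\Upsilon}{2(1+\bar\beta)^2}.\tag{8}$$
We prove by induction that, for $t\le\alpha^c$,
$$0\le\beta_t\le2\eta_0\kappa t,\qquad\big\|(A^{(t)},B^{(t)})-(A^\circ,B_{\beta_t})\big\|\le\eta_0\tau\Lambda t.$$
Both claims hold at $t=0$. If they hold at step $t$, then $(A^{(t)},B^{(t)},\tau)$ is within $\varepsilon<1/\Lambda$ of $(A^\circ,B_{\beta_t},0)$, so Lemma A.1 applies. The blocks other than $B_{11}$ move by at most $\eta_0\tau\Lambda$ in total. By (8) and Lemma A.2,
$$\big|\operatorname{tr}\nabla_{B_{11}}F-R'(\beta_t)\big|\le\sqrt d\,\Lambda\varepsilon\le\tfrac12|R'(\beta_t)|.$$
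Hence
$$\frac{\eta_0}{2d}|R'(\beta_t)|\le\beta_{t+1}-\beta_t\le\frac{3\eta_0}{2d}|R'(\beta_t)|,\tag{9}$$
which closes the induction. Lemma A.1 and (8) also show that the output and the loss are within $1/\alpha$ of $\mathrm{nrm}(P(\beta_tS^2)a)$ and $R(\beta_t)$, respectively.

**Rates.** By (9) and Lemma A.2,
$$(1+\beta_{t+1})^3-(1+\beta_t)^3\ge\frac{3\eta_0}{2d}\max\Big\{\Upsilon,\ \frac{\Delta(\beta_t)^3}{4dNn^2}\Big\}.$$
Summing the first bound proves part 1. Since $\Delta(\beta_t)$ decreases, summing the second gives
$$(1+\beta_t)^3\ge\frac{3\eta_0t\,\Delta(\beta_t)^3}{8d^2Nn^2}.$$
Together with $(1+\beta_t)\Delta(\beta_t)\le Nd$, this yields $\Delta(\beta_t)^6\le3N^4d^5n^2/(\eta_0t)$ and proves part 3.

It remains to compare the output with $\mathrm{Pow}_N$. The polynomial $P(x)-x^m$ has nonnegative coefficients. For $\beta\ge m$, (4) gives
$$\|P(\beta S^2)-\beta^mS^N\|\le b_1^m\big((1+1/\beta)^m-1\big)\le b_1^mN/\beta.$$
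Also $\|\beta^mS^Na\|\ge b_1^m\|\Pi a\|$. The inequality $\|\mathrm{nrm}(x)-\mathrm{nrm}(y)\|\le2\|x-y\|/\|y\|$ now proves part 2. For $0<\beta<m$, the claimed bound exceeds $2$ and is trivial. ∎

## Appendix B. Proof of Theorem 4.2

**Part 2.** The conditions give $\beta_t\ge4$. On $\mathcal D$, (4) gives, for $j\ge2$,
$$\frac{P(\beta_t\lambda_j^2)}{P(\beta_t\lambda_1^2)}\le\Big(\frac14+\frac1{\beta_t}\Big)^m\le2^{-m}.$$
Also $\tan\angle(a,\mathcal V(X))\le\sqrt3$. By Theorem 4.1, the error is at most $\sqrt3\,2^{-m}+2/\alpha\le4\cdot2^{-m}$, and $m=2^{L-1}-1$.

**Part 1.** We use three standard facts from real algebraic geometry (Basu, Pollack and Roy, 2006, Chapter 2 and Theorem 14.16).

- **(F1)** If $R\subset R'$ are real closed fields, a first-order sentence with parameters in $R$ holds in $R$ if and only if it holds in $R'$.
- **(F2)** Let $\mathcal P(K)$ be the field of Puiseux series in a positive infinitesimal $\zeta$ with coefficients in $K$. If $K$ is real closed, so is $\mathcal P(K)$.
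- **(F3)** Consider a formula with one free variable and three quantifier blocks of sizes $k_1,k_2,k_3$. Suppose its polynomials have degree at most $D\ge2$ and integer coefficients of at most $B$ bits. Then it is equivalent to a quantifier-free formula whose polynomials have integer coefficients of at most $BD^{O(k_1k_2k_3)}$ bits.

**Step 1: A curve of inputs.** Put $k=n-2\ge2$, $b=12/13$ and $a=e_1$. For $s\in\mathbb R$, let $X(s)$ consist of $k$ copies of $e_1$ and the two unit vectors
$$\frac{12e_1+5e_2}{13},\qquad\frac{2se_2+(1-s^2)e_3}{1+s^2}.$$
Since $e_1^\top Se_1=k+b^2$ and $\operatorname{tr}S=k+2$, we have $\lambda_1\ge k+b^2>2$ and $\lambda_2\le2-b^2\le\lambda_1/2$. The inequality $k+b^2\le(k+2)\langle a,v_1\rangle^2+\lambda_2$ gives $\langle a,v_1\rangle^2\ge1/4$. So every input on this curve lies in $\mathcal D$.

Let $w=10s/(13(1+s^2))$ be the inner product of the last two columns. Merging the copies of $e_1$ into $\sqrt k\,e_1$ and taking the Gram matrix shows that $\lambda_1$ is a root of
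$$\chi(\lambda)=(\lambda-k)\big((\lambda-1)^2-w^2\big)-kb^2(\lambda-1).$$
This cubic is irreducible over $\mathbb C(s)$. Otherwise it would have a root $\lambda\in\mathbb C(s)$. That root is not $k$, and it is nonconstant because $w^2$ is nonconstant. With $p(\lambda)=(\lambda-1)(\lambda-k)$, the equation $\chi=0$ gives
$$\big(w(\lambda-k)\big)^2=p(\lambda)\big(p(\lambda)-kb^2\big).$$
The quartic on the right has four distinct roots. We would obtain a nonconstant rational map from a line to a curve of genus one, which is impossible.

**Step 2: A formula for the error.** Let $\Phi_L(\varepsilon)$ be the following statement. There is $\theta$ such that, for every $s$, there are states $E^{(0)},\dots,E^{(L)}$, numbers $r_{\ell j}>0$, and a pair $(\lambda,v)$ satisfying:

- $E^{(0)}$ is the embedding of $(X(s),e_1)$;
- column $j$ of $E^{(\ell+1)}$ is a unit vector, and $r_{\ell j}$ times this column is column $j$ of $E^{(\ell)}+VE^{(\ell)}E^{(\ell)\top}WE^{(\ell)}$;
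- $Sv=\lambda v$, $\|v\|^2=1$ and $\lambda>2$;
- the output $y$ satisfies $\|y\|^2>0$ and $\|y\|^2-\langle y,v\rangle^2\le\varepsilon\|y\|^2$.

After clearing denominators, the degrees and coefficients are bounded independently of $L$. The quantifier blocks have sizes $8d^2$, $1$ and $O(dnL)$.

The set of real $\varepsilon$ satisfying $\Phi_L$ is a half-line in $[0,\infty)$. It contains $1$, as $\theta=0$ shows. Let $\varepsilon_L$ be its left endpoint. Then $\mathrm{Err}_L(\theta)^2\ge\varepsilon_L$ for every $\theta$.

**Step 3: The endpoint is positive.** Suppose that $\varepsilon_L=0$. Let $\mathbb A$ be the field of real algebraic numbers. By (F1) and (F2), the sentence "$\Phi_L(\varepsilon)$ holds for all $\varepsilon>0$" is true in $\mathcal P(\mathbb A)$. Take $\varepsilon=\zeta$, and fix a witness $\theta$ with entries in $\mathcal P(\mathbb A)$. By (F1), it remains a witness in $\mathcal P(\mathbb R)$. We may therefore take $s$ to be a transcendental real number.

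Set $K_0=\mathbb A(s)\subset\mathbb R$. The weights and the input have entries in $\mathcal P(K_0)$. For any field $K\subset\mathbb R$, arithmetic preserves $\mathcal P(K)$. By the binomial series, the square root of a positive element with leading coefficient $u$ lies in $\mathcal P(K(\sqrt u))$. The forward pass takes finitely many square roots. Hence $y\in\mathcal P(K)^d$ for a field $K\subset\mathbb R$ whose degree over $K_0$ is a power of two.

The matrix $S$ is real, and its only eigenvalue above $2$ is simple. Thus $\lambda=\lambda_1$ and $v=\pm v_1$ are real. Write
$$y=\zeta^{q}(y_0+\text{higher-order terms}),\qquad y_0\in K^d\setminus\{0\}.$$
The leading coefficient in the last inequality of $\Phi_L(\zeta)$ gives $\|y_0\|^2\le\langle y_0,v\rangle^2$. So $y_0$ is parallel to $v_1$, and
$$\lambda_1=y_0^\top Sy_0/\|y_0\|^2\in K.$$
By Step 1, $\lambda_1$ has degree $3$ over $K_0$. This is a contradiction, since $3$ does not divide a power of two.

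**Step 4: The endpoint is not too small.** By (F3), $\Phi_L$ is equivalent to a quantifier-free formula with coefficients of at most $B'=2^{O(L)}$ bits. The implied constant depends on $d$ and $n$. The truth value changes at $\varepsilon_L$, so $\varepsilon_L$ is a root of a nonzero polynomial in this formula. By Cauchy's bound, a nonzero root has modulus at least $2^{-B'-1}$. Hence $\sqrt{\varepsilon_L}\ge\exp(-C^L)$ for a suitable $C=C(d,n)$. ∎

## Appendix C. Proof of Theorem 4.5

We verify the hypotheses of the escape lemma, Lemma E.3, in three steps.

1. We find the direction in which gradient descent leaves the origin.
2. We show that the loss of the plain model decreases along this direction when $n=\infty$.
3. We pass to finite $n$ and conclude.

On the segment from $0$ to either target, every column has norm at least $1$ before normalization. By compactness of the set of inputs, the loss is smooth near this segment. The loss is also even in $\theta$.

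### C.1 The Hessian at the Origin

**Lemma C.1.** Under Assumption 3.2, the largest eigenvalue of $-\nabla^2\mathcal L_L(0)$ is positive and simple. Its eigenvector is $\theta_1^{\mathrm{blk}}$ in the block embedding and $\theta_1^{\mathrm{pl}}$ in the plain embedding.

*Proof.* Each layer moves every token by $O(\|\theta\|^2)$. Therefore
$$y_L=a+L(I-aa^\top)\big(V'SW'+V''aa^\top W''\big)a+O(\|\theta\|^4).$$
Here $(V',W',V'',W'')$ is $(V_{21},W_{12},V_{22},W_{22})$ in the block embedding and $(V,W,V,W)$ in the plain embedding. The quadratic part of the loss is
$$-2L\,\mathbb E\big[a^\top\Pi(I-aa^\top)(V'SW'+V''aa^\top W'')a\big].$$
Let $\Pi_0$ and $S_0$ be the traceless parts of $\Pi$ and $S$. Since $a^\top(I-aa^\top)=0$, we may replace $\Pi$ by $\Pi_0$. Since $\mathbb E\Pi_0=0$, we may then drop the $V''$ term and replace $S$ by $S_0$. The second and fourth moments of $a$ give, for any matrix $M$,
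$$\mathbb E_a\big[a^\top\Pi_0(I-aa^\top)Ma\big]=\Big(\frac1d-\frac2{d(d+2)}\Big)\operatorname{tr}(\Pi_0M)=\frac{\operatorname{tr}(\Pi_0M)}{d+2}.$$
By orthogonal invariance, symmetry and tracelessness,
$$\mathbb E[(\Pi_0)_{ij}(S_0)_{kl}]=\chi\big(I_{ik}I_{jl}+I_{il}I_{jk}-\tfrac2dI_{ij}I_{kl}\big).$$
Contracting indices gives $\chi(d^2+d-2)=\mathbb E[r(\lambda_1-n/d)]>0$. So the quadratic part equals
$$-\frac{2L\chi}{d+2}\langle V',\mathcal KW'\rangle,\qquad\mathcal KM=(\operatorname{tr}M)I+M-\tfrac2dM^\top.$$
The self-adjoint operator $\mathcal K$ has eigenvalue $d+1-2/d$ on $I$. It has eigenvalue $1-2/d$ on traceless symmetric matrices and $1+2/d$ on antisymmetric matrices. For $d\ge3$ the first is strictly the largest. Hence the unique top direction is $V'=W'=I$, with any remaining blocks zero. ∎

### C.2 The Plain Model with Infinite Context

Fix $\Sigma$ and work in its eigenbasis. Write $\Sigma=\mathrm{diag}(e^{u^0})$, where $u_1^0>u_i^0$ for $i>1$. Functions of vectors act entrywise. For a data column $x$, define
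$$\Gamma(M)=\mathbb E\big[\mathrm{nrm}(Mx)\,\mathrm{nrm}(Mx)^\top\big].$$
The population version of (3) maps a token $z$ to $\mathrm{nrm}(M_\ell z)$, where
$$M_0=I,\qquad M_{\ell+1}=(I+\rho\Gamma(M_\ell))M_\ell.\tag{10}$$
For a standard Gaussian vector $g$, set
$$\pi_i(u)=\frac{e^{u_i}g_i^2}{\sum_ke^{u_k}g_k^2},\qquad\delta_i(u)=\mathbb E\pi_i,\qquad\omega_{ik}(u)=\mathbb E[\pi_i\pi_k].$$
The Jacobian $H=D\delta$ acts by $(Hx)_i=\sum_k\omega_{ik}(x_i-x_k)$. By sign symmetry, all matrices in (10) are diagonal, and
$$M_\ell=\mathrm{diag}\big(e^{(u^\ell-u^0)/2}\big),\qquad u^{\ell+1}=u^\ell+2\log\big(1+\rho\,\delta(u^\ell)\big).\tag{11}$$
Averaging over $a$ gives the loss $R_\Sigma(\rho)=1-\delta_1(u^L-u^0)$.

**Lemma C.2.** There is $\rho_d>0$ such that $R_\Sigma'<0$ on $[0,\rho_d]$ for every such $\Sigma$ and every $L\ge1$. If $\Sigma$ is spiked, then $R_\Sigma'<0$ on $[0,\infty)$.

*Proof.* Let $\xi^\ell=\partial_\rho u^\ell$. By the formula for $H$, it suffices to show that $\xi_1^L>\xi_i^L$ for all $i>1$. Write $\Delta_i^\ell=u_1^\ell-u_i^\ell$. By Lemma E.2, these gaps are positive and nondecreasing in $\ell$. Along the trajectory we thus have $\delta_1>\delta_i$ and $\delta_1\ge1/d$.

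In the spiked case all gaps equal one number $\Delta^\ell$, and
$$\Delta^{\ell+1}=\Delta^\ell+2\log\frac{1+\rho\delta_1}{1+\rho\delta_2}.$$
Here $\delta_1$ increases with $\Delta^\ell$ and $\delta_2$ decreases. The right side has positive partial derivatives in $\Delta^\ell$ and in $\rho$. Hence $\partial_\rho\Delta^L>0$.

Now consider a general $\Sigma$. At $\rho=0$ we have $\xi^L=2L\delta(u^0)$, so assume $0<\rho\le1$. Below, all constants depend only on $d$. Write $x\preceq y$ if $x_1-x_i\le y_1-y_i$ for all $i$. Define
$$h(u)=\frac2\rho\log(1+\rho\delta(u)),\qquad h^\ell=h(u^\ell),\qquad b^\ell=\frac{2\delta(u^\ell)}{1+\rho\delta(u^\ell)},\qquad J_\ell=I+\rho Dh(u^\ell).$$
Then $u^{\ell+1}=u^\ell+\rho h^\ell$ and $\xi^{\ell+1}=J_\ell\xi^\ell+b^\ell$. Up to constant factors,
$$h_1^\ell-h_i^\ell\asymp b_1^\ell-b_i^\ell\asymp\delta_1(u^\ell)-\delta_i(u^\ell)\asymp\min\{1,\Delta_i^\ell\}\asymp h_1^{\ell+1}-h_i^{\ell+1}.\tag{12}$$
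The first two comparisons follow from the mean value theorem, and the third from Lemma E.2. The last follows because the preceding ones give $\Delta_i^{\ell+1}\asymp\Delta_i^\ell$.

Define $\kappa_\ell=\sum_k\delta_k(u^\ell)(h_1^\ell-h_k^\ell)$. Each gap grows by at most $2$ per layer, and $\delta_k(u^\ell)\le e^{-\Delta_k^\ell/2}$. Comparison with an integral gives a bound independent of $L$:
$$\sum_\ell\rho\kappa_\ell\le\sum_k\sum_\ell e^{-\Delta_k^\ell/2}(\Delta_k^{\ell+1}-\Delta_k^\ell)\le C.\tag{13}$$

*Claim 1. If $0\preceq x\preceq h^\ell$, then $J_\ell x\succeq-C\rho^2\kappa_\ell h^\ell$.*

For $i>1$, Lemma E.2 gives
$$(Hx)_i\le\sum_{k\ne1,i}\omega_{ik}(x_1-x_k)\le(Hx)_1.$$
Since $\omega_{1k}\le\delta_k$, we also have $0\le(Hx)_1\le\kappa_\ell$. Now $(Dh\,x)_i=2(Hx)_i/(1+\rho\delta_i)$. Hence
$$(Dh\,x)_1-(Dh\,x)_i\ge-2\rho\kappa_\ell(\delta_1-\delta_i),$$
and the claim follows from (12).

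*Claim 2. We have $-C\rho^2\kappa_\ell h^\ell\preceq h^{\ell+1}-J_\ell h^\ell\preceq C\rho^2\kappa_\ell h^\ell$.*

Let $Q(u,x)=D^2h(u)[x,x]$. Taylor's formula gives
$$h^{\ell+1}-J_\ell h^\ell=\rho^2\int_0^1(1-s)\,Q(u^\ell+s\rho h^\ell,h^\ell)\,ds.$$
By (12), it suffices to show that $|Q_1-Q_i|\le C\kappa_\ell\min\{1,\Delta_i^\ell\}$ at these arguments.

The derivative of any $\pi_j$ along $x$ is $\pi_j(x_j-\sum_k\pi_kx_k)$. Its modulus is at most $2\sum_k\pi_k|x_1-x_k|$. All partial derivatives of $\delta$ are expectations of polynomials in $\pi$. The first three derivatives of $z\mapsto(2/\rho)\log(1+\rho z)$ are bounded on $[0,1]$, uniformly in $\rho\le1$. Therefore
$$\|D^2h(u)[x,\cdot]\|+\|D^3h(u)[x,\cdot,\cdot]\|\le C\sum_k\delta_k(u)|x_1-x_k|.\tag{14}$$
A bounded shift of $u$ changes each $\delta_k(u)$ by at most a constant factor, and $h^\ell$ is bounded. So $\|Q\|\le C\kappa_\ell$, which settles the case $\Delta_i^\ell\ge1$.

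Suppose that $\Delta_i^\ell<1$. By symmetry, $Q_i(u,x)$ equals $Q_1$ evaluated after swapping coordinates $1$ and $i$ in both $u$ and $x$. The segment between the two arguments has length at most $C\Delta_i^\ell$. On this segment, (14) bounds the gradient of $Q_1$ by $C(\kappa_\ell+h_1^\ell-h_i^\ell)$. Lemma E.2 gives $\delta_i(u^\ell)\ge1/(ed)$, so $h_1^\ell-h_i^\ell\le C\kappa_\ell$. This proves Claim 2.

Now suppose that $p_\ell h^\ell\preceq\xi^\ell\preceq q_\ell h^\ell$ with $0\le p_\ell\le q_\ell$, starting from $p_0=q_0=0$. Both $\xi^\ell-p_\ell h^\ell$ and $q_\ell h^\ell-\xi^\ell$ lie between $0$ and $q_\ell h^\ell$. Apply Claim 1 to them, and then use Claim 2 and (12). The same bounds follow at layer $\ell+1$, with
$$p_{\ell+1}=p_\ell+\frac1{C_1}-\epsilon_\ell q_\ell,\qquad q_{\ell+1}=(1+\epsilon_\ell)q_\ell+C_1,$$
where $C_1\ge1$ and $\epsilon_\ell=C\rho^2\kappa_\ell$.

By (13), $\sum_\ell\epsilon_\ell\le C\rho$. Choose $\rho_d\le1$ so that this sum is at most $1/(4C_1^2)$ whenever $\rho\le\rho_d$. Then $q_\ell\le2C_1\ell$ and $p_\ell\ge\ell/(2C_1)$ for all $\ell$. The induction therefore continues to layer $L$ and gives $\xi_1^L>\xi_i^L$. ∎

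### C.3 Finite Context and Conclusion

Fix $\bar\rho$ in the range allowed by part 2, and let $R_n(\rho)=\mathcal L_L(\theta_\rho^{\mathrm{pl}})$. The finite model also obeys (10), with $\Gamma$ replaced by its empirical version $\Gamma_n$ over the $n+1$ tokens. For $\rho\le\bar\rho$, all its matrices $M_\ell$ lie in the compact set of matrices with singular values in $[1,(1+\bar\rho)^L]$.

On this set, $\mathrm{nrm}(Mx)\,\mathrm{nrm}(Mx)^\top$ and its derivative in $M$ are bounded and jointly continuous in $(M,x)$. Condition on $\Sigma$. By the uniform law of large numbers, $\Gamma_n\to\Gamma$ and $D\Gamma_n\to D\Gamma$ uniformly, almost surely. By induction on $\ell$, both $M_\ell$ and $\partial_\rho M_\ell$ converge uniformly on $[0,\bar\rho]$, and they obey deterministic bounds. Moreover $S/n\to\mathrm{diag}(\delta(u^0))$, whose top eigenvalue is simple, so $\Pi\to e_1e_1^\top$.

Bounded convergence now gives $R_n'\to\mathbb E_\Sigma R_\Sigma'$ uniformly on $[0,\bar\rho]$. The limit is continuous, and it is negative by Lemma C.2. Hence $R_n'<0$ on this interval for all large $n$.

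At $V=W=sI$, both gradients are multiples of $I$ by the symmetry argument of Section A.3. They are equal, because the loss at scalar weights depends only on their product. So $-\nabla\mathcal L_L$ is a positive multiple of $\theta_{\bar\rho}^{\mathrm{pl}}$ at every nonzero point of the segment from $0$ to this target. Lemmas C.1 and E.3 prove part 2.

For the block embedding we use Appendix A of Wu et al. (2026). Suppose that $V_{21}=vI$ and $W_{12}=wI$ with $vw\ge0$, and that the other blocks vanish. They show that the other blocks have zero gradient and that
$$\nabla_{V_{21}}\mathcal L_L=\frac wd\bar R'(vw)I,\qquad\nabla_{W_{12}}\mathcal L_L=\frac vd\bar R'(vw)I,$$
where $\bar R(\rho)=\mathcal L_L(\theta_\rho^{\mathrm{blk}})$ satisfies $\bar R'<0$. These statements do not use their moment condition on $1/\lambda_d$. Lemmas C.1 and E.3 now prove part 1. ∎

## Appendix D. Proof of Theorem 4.6

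**Step 1: Infinite context.** Fix $i>1$ and put $w_\ell=e^{-(u_1^\ell-u_i^\ell)/2}$, so that $w_0\le\sqrt{1-\gamma}$. By (11), Lemma E.2 and $\delta_1\ge1/d$,
$$\frac{w_{\ell+1}}{w_\ell}=\frac{1+\rho\delta_i}{1+\rho\delta_1}\le w_\ell+\frac{1-w_\ell}{1+\rho\delta_1}\le w_\ell+\nu(1-w_\ell)\le1.\tag{15}$$
It follows that
$$\frac{w_{\ell+1}}{1-w_{\ell+1}}\le\frac{\nu+(1-\nu)w_\ell}{1+(1-\nu)w_\ell}\cdot\frac{w_\ell}{1-w_\ell}\le\frac1{2-\nu}\cdot\frac{w_\ell}{1-w_\ell}.$$
Since $1-w_0\ge\gamma/2$, we obtain $w_L/w_0\le(2/\gamma)(2-\nu)^{-L}$.

Inequality (15) also gives $w_{\ell+1}\le w_\ell^2+\nu$. By induction, $w_\ell\le w_0^{2^\ell}+(2^\ell-1)\nu$. So the ratio in (15) is at most $\min\{1,w_0^{2^\ell}+2^\ell\nu\}$. Multiplying over $\ell<L$ gives $w_L/w_0\le w_0^{2^L-1}+2^L\nu$.

Finally, $w_L/w_0=(M_L)_{ii}/(M_L)_{11}$. The first term in the theorem therefore bounds $\tan\angle(M_La,\mathbb Rv)$.

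**Step 2: Finite context.** Let $z_j^\ell$ be the actual tokens, and let $\bar z_j^\ell=\mathrm{nrm}(M_\ell z_j^0)$, with $M_\ell$ from (10). Define
$$e_\ell=\max_j\|z_j^\ell-\bar z_j^\ell\|,\qquad s_\ell=\Big\|\frac1{n+1}\sum_j\bar z_j^\ell\bar z_j^{\ell\top}-\Gamma(M_\ell)\Big\|.$$
The $n$ data terms are independent, have mean $\Gamma(M_\ell)$, and have Frobenius norm $1$. Hence $\mathbb Es_\ell\le(\sqrt n+1)/(n+1)\le2/\sqrt n$.

All vectors have norm at least $1$ before normalization, and $\mathrm{nrm}$ is $1$-Lipschitz on such vectors. Thus
$$e_{\ell+1}\le(1+\rho)e_\ell+\rho(2e_\ell+s_\ell).$$
Since $e_0=0$, we get $\mathbb Ee_L\le(1+3\rho)^L/\sqrt n$. Adding this to Step 1 proves the theorem. ∎

## Appendix E. Auxiliary Lemmas

**Lemma E.1.** For independent standard Gaussians $g_1,g_2$ and $s>0$,
$$\mathbb E\frac{s^2g_2^2}{g_1^2+s^2g_2^2}=\frac s{1+s}.$$

*Proof.* The ratio $g_1/g_2$ is standard Cauchy. So the expectation is $\frac1\pi\int_{\mathbb R}\frac{s^2\,dx}{(x^2+s^2)(1+x^2)}$, which equals $s/(1+s)$ by partial fractions. ∎

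**Lemma E.2.** In the notation of Section C.2, let $i>1$ and $\Delta=u_1-u_i\ge0$. Then
$$e^{-\Delta}\le\delta_i/\delta_1\le e^{-\Delta/2},\qquad\omega_{ik}\le\omega_{1k}\quad(k\ne1,i).$$

*Proof.* Let $\phi_j(x)=e^{u_j}/(1+e^{u_j}x)$ and $w(x)=\prod_j(1+e^{u_j}x)^{-1/2}$. Proposition 3 of Dürre, Tyler and Vogel (2016) states that
$$\delta_j=\frac12\int_0^\infty\phi_jw\,dx,\qquad\omega_{jk}=\frac14\int_0^\infty x\,\phi_j\phi_kw\,dx\quad(j\ne k).$$
The ratio $\phi_i/\phi_1$ is nondecreasing and takes values in $[e^{-\Delta},1]$. This gives the bound on $\omega$. It also gives the lower bound on $\delta_i/\delta_1$, which is their Proposition 2.

For the upper bound, write $w=w_1w_2$, where $w_1$ contains the factors $j=1,i$. The function $w_2$ is nonincreasing. Apply Chebyshev's association inequality to the probability measure proportional to $\phi_1w_1\,dx$. It gives
$$\frac{\delta_i}{\delta_1}\le\frac{\int\phi_iw_1\,dx}{\int\phi_1w_1\,dx}.$$
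The right side is the same ratio in dimension two. By Lemma E.1, it equals $e^{-\Delta/2}$. ∎

**Lemma E.3.** Let $f$ be even, and smooth near the segment from $0$ to $\theta^\star\ne0$. Suppose that $-\nabla f$ is a positive multiple of $\theta^\star$ at every nonzero point of the segment. Suppose also that the largest eigenvalue $\mu$ of $-\nabla^2f(0)$ is positive and simple, with eigenvector $\theta^\star$. Then gradient descent on $f$ from small random initialization reaches $\theta^\star$.

*Proof.* Let $e=\mathrm{nrm}(\theta^\star)$ and $\Psi(\theta)=\theta-\eta\nabla f(\theta)$. We may assume $\varepsilon<\|\theta^\star\|$. Take $\eta$ so small that $D\Psi(0)$ is positive semidefinite and $\eta\|\nabla f\|\le\varepsilon/2$ on the segment.

Almost surely $\langle\Xi,e\rangle\ne0$, and by evenness we may assume that it is positive. Write $\theta^{(t)}=s_te+u_t$ with $u_t\perp e$. The ratio $K=\|u_0\|/s_0$ does not depend on $\sigma$.

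Put $b=1+\eta\mu$. Choose $1<b_1<b_2<b$ with $b_1$ larger than every other eigenvalue of $D\Psi(0)$. There is $\varrho\in(0,\|\theta^\star\|/(4b))$ such that, whenever $0<s_t\le\varrho$ and $\|u_t\|\le Ks_t$,
$$b_2s_t\le s_{t+1}\le2bs_t,\qquad\|u_{t+1}\|\le b_1\|u_t\|.$$
The first pair of inequalities follows from Taylor expansion at $0$. For the last, note that $\Psi(s_te)$ is parallel to $e$. So $u_{t+1}$ is the part of $\Psi(s_te+u_t)-\Psi(s_te)$ orthogonal to $e$, and we apply the mean value inequality and the continuity of $D\Psi$.

The first time $t_1$ with $s_{t_1}>\varrho$ is therefore $\Theta(\log(1/\sigma))$. At that time
$$\|u_{t_1}\|\le2b\varrho K(b_1/b_2)^{t_1},$$
which tends to $0$ as $\sigma\to0$.

Gradient descent started at $s_{t_1}e$ moves forward along the segment. Its steps are bounded below by a positive constant and above by $\varepsilon/2$. It thus comes within $\varepsilon/2$ of $\theta^\star$, without leaving the segment, after a number of steps bounded independently of $\sigma$. Since $\Psi$ is Lipschitz near the segment, the actual trajectory stays within $o(1)$ of this one during those steps. ∎
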